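# A Short Proof of the Phase Transition for Path Encodings in Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for neural architecture search (NAS) describe an architecture by its input-output paths. This encoding has exponentially many features, so in practice the long paths are discarded. White, Neiswanger, Nolen and Savani [11] proved that, for a random architecture with $n$ nodes and about $k$ edges, the share of paths surviving this truncation has a phase transition at lengths of order $k/n$.

In this work, we give a short, self-contained proof of their theorem. The expected path counts satisfy a first-order recurrence. Summing it over long paths gives one half of the theorem, and summing it over short paths gives the other. The argument yields the original error bounds under weaker hypotheses, and it uses no estimate of a binomial coefficient and no concentration inequality.

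## 1 Introduction

Neural architecture search automates the design of neural networks by optimizing over a family of labeled directed acyclic graphs (DAGs) [12]. Before such a graph can be passed to a performance predictor, it must be encoded as a vector. The *path encoding* [10] does this by recording which sequences of operations occur along paths from the input to the output. The number of possible sequences is exponential in the number of nodes, which raises the question: *at what path length can the encoding be cut off?*

The main theorem of White et al. [11] answers this question for random architectures. A cutoff at a large multiple of $k/n$ keeps all but an exponentially small share of the paths, while a cutoff at a small multiple keeps only an exponentially small share. Their proof bounds the expected number of paths of each length from above and below, and then estimates the numerator and the denominator of this share separately.

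In this work, we instead ask how the share changes when the cutoff moves by one. Raising the cutoff from $j-1$ to $j$ multiplies the discarded share by at most $2k/(nj)$. As long as the cutoff is at most $2k/(3n)$, raising it by one at least doubles the retained share. Both facts come from one identity, and iterating them proves the theorem.

**Our contributions.**

- We prove both halves of the main theorem of [11] from a single recurrence. The only outside inequality we use is $(1+1/j)^j\le e$.
- The proof gives a stronger statement. The hypotheses $n\ge 10$, $k\ge n$ and $c>3$ become $n\ge2$, $k>0$ and $c>1$. The range of the second half grows from $x<k/(2ecn)$ to $x\le k/(6n)$.

## 2 Related Work

**Path encodings.** White, Neiswanger and Savani [10] introduced the path encoding and showed that it can be truncated when $k=n+O(1)$. White et al. [11] treated general $k$, and theirs is the only proof of the general theorem that we know of. We start from the same two observations as they do: the formula for the expected number of paths of a given length, and the cancellation of the rejection step in the sampler. Both are rederived below. For background on NAS, see the survey [12].

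**Paths in random architectures.** The underlying random DAG is the Barak–Erdős graph [1], surveyed in [5]. Veit, Wilber and Belongie [9] observed that path lengths in residual networks are binomially distributed. Valsesia, Fracastoro and Magli [8] computed the expected path counts of randomly wired networks, together with their total and the resulting mean length.

**Binomial tails.** Controlling a binomial tail through the ratios of consecutive terms is a classical idea. It goes back to Bernoulli's proof of the law of large numbers [2] (see [3, §2.2] for a modern account), and it appears in Feller [4, §VI.3] and Mott-Smith [7]. We claim no novelty for this device, only for its use in simplifying the theorem of [11].

## 3 Path Encodings for NAS

An architecture is a DAG on the nodes $1,\dots,n$, each labeled with one of $r$ operations. Throughout, a *path* runs from node $1$ to node $n$, and its *length* is its number of edges. The path encoding has one bit for each sequence of operations that a path could carry. *Truncating at $x$* keeps the bits that belong to paths of length at most $x$.

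**Random architectures.** Fix $n\ge2$ and $0<k\le\frac{n(n-1)}{2}$, and set $p=\frac{2k}{n(n-1)}\in(0,1]$. Label the nodes at random, and include each edge $(i,j)$ with $i<j$ independently with probability $p$. Call the outcome *valid* if it contains a path, which happens with probability at least $p$. The random architecture $G_{n,k,r}$ of [10, 11] is obtained by repeating this experiment until the outcome is valid.

### 3.1 The scalability of the path encoding

For $\ell\ge1$, write $a_{n,k,\ell}$ for the expected number of paths of length $\ell$ in $G_{n,k,r}$. This is zero when $\ell\ge n$. Following [11], we measure what survives truncation at a real cutoff $x$ by

$$
b(k,x)=\frac{\sum_{1\le \ell\le x}a_{n,k,\ell}}{\sum_{\ell\ge1}a_{n,k,\ell}}.
$$

**Theorem 3.1.** *Let $n\ge2$, $0<k\le\frac{n(n-1)}{2}$ and $c>1$.*

1. *If $x>2ec\cdot\frac kn$, then $b(k,x)>1-c^{-x+1}$.*
2. *If $x\le\frac16\cdot\frac kn$, then $b(k,x)<2^{-\frac{k}{2n}}$.*

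The main theorem of [11] is the case $10\le n\le k$ and $c>3$, with part 2 restricted to $x<\frac1{2ec}\cdot\frac kn$. That range lies inside ours because $2ec>6$. In the theorem statement of [11], the second bound is misprinted as the negative number $-2^{k/(2n)}$. The bound above is the one given in their Appendix A.

**Proof.** Put $d=k/n$, so that $(n-1)p=2d$. Let $q_\ell=a_{n,k,\ell}/\sum_{i\ge1}a_{n,k,i}$, and abbreviate $b(y)=b(k,y)=\sum_{1\le\ell\le y}q_\ell$.

A potential path of length $\ell$ is determined by its $\ell-1$ interior nodes. Its presence forces validity, so it appears in $G_{n,k,r}$ with probability $p^\ell/P(\text{valid})$. Hence $q_\ell$ is proportional to $\binom{n-2}{\ell-1}p^\ell$. Since $\binom{n-2}{\ell}=\frac{n-1-\ell}{\ell}\binom{n-2}{\ell-1}$, we obtain

$$
q_{\ell+1}=\Big(\frac{2d}{\ell}-p\Big)\,q_\ell\qquad\text{for all }\ell\ge1. \tag{3.1}
$$

(Both sides vanish when $\ell\ge n-1$.)

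*Part 1.* For an integer $j\ge1$, summing (3.1) over $\ell\ge j$ gives

$$
1-b(j)\le\frac{2d}{j}\,\big(1-b(j-1)\big).
$$

Let $s=\lfloor x\rfloor$. Starting from $b(0)=0$ and applying this for $j=1,\dots,s$, we get

$$
1-b(x)\le\frac{(2d)^s}{s!}\le\Big(\frac{2ed}{s+1}\Big)^{s}\le c^{-s}<c^{-x+1}.
$$

The second inequality holds because $\frac{(s+1)^s}{s!}=\prod_{j=1}^s(1+\frac1j)^j\le e^s$. The last two hold because $s+1>x>2ecd$.

*Part 2.* When $\ell\le 2d/3$, the factor in (3.1) is at least $3-p\ge2$. So for every real $y\le2d/3$,

$$
b(y+1)\ge\sum_{1\le \ell\le y}q_{\ell+1}\ge2\,b(y).
$$

Let $t=\lfloor d/2\rfloor+1$. The $t$ numbers $x,x+1,\dots,x+t-1$ are all at most $\frac d6+\frac d2=\frac{2d}3$. Therefore

$$
b(x)\le2^{-t}\,b(x+t)\le2^{-t}<2^{-d/2}.\qquad\blacksquare
$$

**Comparison with other arguments.** The proof in [11] begins with two-sided estimates of binomial coefficients. For part 1, it then sums a geometric series and compares the result with the term $\ell=1$. For part 2, it bounds the numerator by maximizing an expression of the form $(M/y)^y$, bounds the denominator by a specially chosen term, and compares the resulting exponents using $n\ge10$, $c>3$ and $k\ge n$. None of these steps is needed above, because each sum is compared only with its own shift.

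Another route is to evaluate the denominator, as in [8], recognize a binomial distribution, and quote Chernoff bounds [6]. This leaves the tail estimates inside the citation. Written out, it requires an exponential moment, Markov's inequality, a parameter for each tail, and upper and lower bounds on the mean. The proof above needs neither the denominator nor the mean.

The same two summations also show where the transition takes place. The factor in (3.1) equals one at

$$
m=\frac{2}{1+p}\cdot\frac kn,
$$

which lies between $k/n$ and $2k/n$. This point is within one of the mean length computed in [8], once that length is counted in edges. The following supplement is a standard form of binomial concentration and plays no role in Theorem 3.1. We derive it from (3.1) in Appendix A.

**Theorem 3.2.** *Let $n\ge2$ and $0<k\le\frac{n(n-1)}{2}$. For every integer $h$ with $1\le h\le m$,*

$$
b(k,m-2h)\le2^{-h^2/m}\qquad\text{and}\qquad b(k,m+2h)\ge1-2^{-h^2/m}.
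$$

## 4 Conclusion

The phase transition for the truncated path encoding follows from one recurrence between the expected numbers of paths of consecutive lengths. Summing this recurrence above and below the cutoff recovers both bounds of [11] under weaker hypotheses. For large $k/n$, it also confines the transition to a window of width $O(\sqrt{k/n})$.

## 5 Broader Impact

This work simplifies the proof of an existing result and introduces no new algorithm. The caveats of [10, 11] still apply to its practical use. The theorem concerns expected path counts in randomly sampled architectures. It does not describe the architectures that a search actually visits, or which paths best predict accuracy.

## Appendix A: Details from Section 3 (Path Encodings for NAS)

The proof of Theorem 3.1 in Section 3 is complete. Here we prove the supplement, keeping the same notation.

**Proof of Theorem 3.2.** Let $\gamma=1+h/m$. Since $2d=(1+p)m$, the factor in (3.1) equals

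$$
\frac m\ell+p\Big(\frac m\ell-1\Big).
$$

For $1\le\ell\le m-h$, it is at least $m/\ell\ge1+h/\ell\ge\gamma$. For $\ell\ge m+h$, it is at most $m/\ell\le1/\gamma$. Summing (3.1) over $\ell\le y$ and over $\ell>y$, respectively, gives

$$
\begin{aligned}
b(y)&\le\gamma^{-1}\,b(y+1) &&\text{for } y\le m-h,\\
1-b(y+1)&\le\gamma^{-1}\big(1-b(y)\big) &&\text{for } y\ge m+h.
\end{aligned}
$$

Apply the first inequality $h$ times starting at $y=m-2h$, and the second $h$ times starting at $y=m+h$. This shows that $b(m-2h)$ and $1-b(m+2h)$ are both at most $\gamma^{-h}$. Finally, $2^u\le1+u$ on $[0,1]$ by convexity, so $\gamma^{-h}\le2^{-h^2/m}$. $\blacksquare$
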